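# Improving the Worst-Case Exponent of Certainty Equivalent Control Is PSPACE-Hard, Even with Divisible I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluid certainty equivalent heuristic has bounded or logarithmic loss on dynamic resource constrained reward collection (DRC²) problems that satisfy local regularity conditions. Without such conditions, its loss can be of order $\sqrt T$ over $T$ periods. We ask whether another efficient heuristic can do better across the class when it is compared with the optimal online policy.

We consider network revenue management with known i.i.d. arrivals, $L$ resources, capacities of order $T/L$, fares in $[0,1]$, and products that use at most four resources. Here the certainty equivalent heuristic loses at most $6\sqrt{LT}$. We prove that approximating the optimal value within $\sqrt T/L^{O(1)}$ is PSPACE-hard, even when $T$ is an arbitrarily large fixed power of $L$. Thus, unless BPP = PSPACE, no polynomial-time policy guarantees a loss of $L^aT^{1/2-\varepsilon}$ for fixed $a,\varepsilon>0$. Unless MA = PSPACE, policies of polynomial size cannot do so either. The results persist when requests are divisible, in which case the control problem is convex. They are worst-case results, in which the number of resources grows and the arrival probabilities depend on the horizon.

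**Keywords:** resource allocation, certainty equivalent, network revenue management, multistage stochastic programming, computational complexity, interactive proofs.

## 1 Introduction

Balseiro, Besbes and Pizarro [2024] placed pricing, bidding, matching and revenue management problems in one class, DRC². They showed that local smoothness of the fluid value, together with stability of the binding constraints, gives the certainty equivalent (CE) heuristic a bounded or logarithmic loss. They closed by asking whether tighter benchmarks and other heuristics can deliver strong guarantees for the class under weaker assumptions, and how such guarantees depend on parameters such as the number of resources.

There are reasons for optimism. Several heuristics overcome degeneracy in special cases. The familiar lower bounds compare a policy with a fluid or hindsight benchmark, so they do not limit its loss against the optimal online policy. Moreover, when consumption is known before acting and requests are divisible, the dynamic program is convex. One might therefore expect an efficient policy whose loss is polynomial in the size of the network and polylogarithmic in the horizon. We show that no such policy exists, under a standard complexity assumption.

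**A barrier at the square root.** Our main result, Theorem 1, concerns classical accept/reject network revenue management with i.i.d. requests. It shows that locating the optimal value within $\sqrt T/L^{O(1)}$ is PSPACE-hard. Consider guarantees of the form $L^{O(1)}T^\gamma$ that hold on all instances. The CE heuristic attains $\gamma=1/2$, and no efficient policy attains a smaller exponent unless BPP = PSPACE. The fluid bound is unimprovable in the same sense among efficiently computable benchmarks.

**The source of the difficulty.** The theorem covers divisible requests, and nothing random happens between a decision and its consequences. The difficulty comes from the gradual arrival of information, and the proof must overcome two obstacles. First, convexity allows the decision maker to average strategies. We encode an interactive proof as a flow, so that averaging merely randomizes the prover. Second, an interactive proof has ordered rounds, whereas all periods of an i.i.d. problem look alike. We show that option values create sharp deadlines in a stationary network. This is the main technical step.

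Sections 2 and 3 give the model and the theorem, §4 the construction, and §5 the consequences and related literature. Proofs are in the appendices.

## 2 Model

There are $T$ periods and $L$ resources, called legs, with capacities $C\in\mathbb Z_+^L$. Product $\theta$ has a fare $r_\theta\in[0,1]$ and an itinerary $y_\theta\in\{0,1\}^L$. In each period, independently, product $\theta$ is requested with known probability $p_\theta$. With the remaining probability there is no request.

After observing the request $\theta_t$, the decision maker chooses $a_t\in\{0,1\}$. Over non-anticipating policies, she solves

$$
J^*=\max_\pi\ \mathbb E\sum_{t=1}^T r_{\theta_t}a_t
\quad\text{s.t.}\quad \sum_{t=1}^T y_{\theta_t}a_t\le C\ \text{ a.s.}
$$

We write $J^\pi$ for the expected reward of a policy $\pi$ and call $J^*-J^\pi$ its *loss*. Allowing $a_t\in[0,1]$ gives the *divisible* problem, with value $J^{\rm div}\ge J^*$. Both are DRC² problems without idiosyncratic shocks.

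An instance is *simple* if:

- it has at most $2L$ products, each using at most four legs;
- every capacity lies in $[T/(5L),\,T/(3L)]$;
- all fares and probabilities are rationals with denominators at most $T$.

### 2.1 Discussion of the modeling assumptions

"Polynomial" means polynomial in $L$ and $T$. In particular, the hardness does not rely on a long horizon or on precise numbers written in binary.

For fixed $L$, dynamic programming runs in polynomial time, so $L$ must grow. It will grow as an arbitrarily small power of $T$. Some of our products have probability $T^{-1/2}$, up to powers of $L$. The results therefore do not conflict with bounds that fix the distribution and let $T\to\infty$.

BPP is the class of problems solvable in randomized polynomial time. MA is the class of problems with polynomial-length certificates that can be checked in randomized polynomial time. Both are believed to be strictly smaller than PSPACE, and equality would collapse the polynomial hierarchy.

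## 3 Performance Limits of Efficient Heuristics

The fluid value is

$$
\bar J(\rho)=\max\Big\{\sum_\theta r_\theta z_\theta:\ \sum_\theta y_\theta z_\theta\le\rho,\ \ 0\le z_\theta\le p_\theta\Big\}.
$$

In period $t$, the CE heuristic solves this program at $\rho_t$, the remaining capacity divided by $T-t+1$. It accepts product $\theta$ with probability $z_\theta/p_\theta$. The following bound is standard up to its constant, and is proved in Appendix B.

**Proposition 1.** *On every simple instance,*
$$J^{\rm CE}\le J^*\le J^{\rm div}\le T\bar J(C/T)\le J^{\rm CE}+6\sqrt{LT}.$$

Our main result is a computational converse.

**Theorem 1.** *There are absolute constants $\kappa$ and $\eta_0$ such that the following problem is PSPACE-hard for every fixed integer $\eta\ge\eta_0$. Given a simple instance with $T=L^{10\eta}$ and a rational number $\vartheta$, distinguish between*

$$
J^*\ \ge\ \vartheta+\frac{\sqrt T}{L^{\kappa}}
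\qquad\text{and}\qquad
J^{\rm div}\ \le\ \vartheta .
$$

Since $J^*\le J^{\rm div}$, the theorem applies to both values at once.

The proof starts from a quantified Boolean formula and has three steps. We first build a concave stochastic program in which each decision has a deadline. We then replace the deadlines by rate limits that are constant over time. Finally, we realize the resulting problem as the fluctuations of a network around its fluid solution.

## 4 Drivers of Hardness: From Formulas to Networks

All Brownian motions below are standard, independent and indexed by $[0,1]$. The filtration $(\mathcal F_t)$ is generated by all of them and by an independent random seed. For a Brownian motion $W$, let

$$
s=\operatorname{sign}W(1),\qquad P(t)=\mathbb E[s\mid\mathcal F_t]=2\Phi\big(W(t)/\sqrt{1-t}\big)-1,
$$

where $\Phi$ is the normal distribution function. Then $P$ is a continuous martingale with $P(0)=0$ and $P(1)=s$. The Gaussian orthant formula gives

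$$
\mathbb E|P(t)|=\mathbb E[s\operatorname{sign}W(t)]=\varphi(t):=\tfrac2\pi\arcsin\sqrt t .
$$

We have $\varphi'\ge2/\pi$ on $(0,1)$, and $\varphi'\le1$ on $[1/2,7/8]$. For $t\ge1/2$, the variable $|P(t)|$ is at least $|2\Phi(W(t)/\sqrt t)-1|$, which is uniform on $[0,1]$. Hence

$$
\mathbb P(|P(t)|<z)\le z\qquad(t\ge1/2,\ z\ge0).\tag{1}
$$

### 4.1 A concave program with deadlines

Take a quantified Boolean formula with variables $z_1,\dots,z_\nu$ and clauses of at most three literals. Deciding its truth is PSPACE-complete. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, and tie these to the original by a cycle of implications.

**The protocol.** We use the interactive proof of Lund et al. [1992] and Shamir [1992], in the form given by Shen [1992]. Put $R=\nu+\nu(\nu+1)/2$, and let $\mathbb F$ be the field with $2^\omega\in[24R,48R)$ elements.

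Represent literals by $z_i$ or $1-z_i$, and a clause by $1-\prod(1-\text{literal})$. Let $f_R$ be the product of the clauses. Three operators act on a variable $z_i$:

$$
\forall_if=f|_0\,f|_1,\qquad \exists_if=1-(1-f|_0)(1-f|_1),\qquad \mathrm{Lin}_if=(1-z_i)f|_0+z_if|_1,
$$

where $f|_0$ and $f|_1$ denote substitution for $z_i$. List the quantifiers from the outermost inward, and insert $\mathrm{Lin}_1,\dots,\mathrm{Lin}_i$ after the $i$th. Call the list $O_1,\dots,O_R$, and set $f_{k-1}=O_kf_k$.

Each quantifier acts on a multilinear polynomial, so every $f_k$ has degree at most three in each variable. The constant $f_0$ is the truth value of the formula.

The verifier starts with the point $z=0$ and the claim $\alpha=1$. Round $k$, where $O_k$ acts on $z_i$, runs as follows.

1. The prover names a univariate polynomial $\psi$ of degree at most three.
2. The verifier evaluates the expression for $O_k$ with $\psi(0),\psi(1)$ in place of $f|_0,f|_1$. It rejects unless the result is $\alpha$.
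3. A challenge $\xi_k\in\mathbb F$ is revealed. The verifier sets $z_i\leftarrow\xi_k$ and $\alpha\leftarrow\psi(\xi_k)$.

After round $R$, the verifier accepts if $\alpha=f_R(z)$.

**The graph.** Each of the $\omega$ bits of a challenge will be the parity of $K=\lceil8R\log(100R\omega)\rceil$ *raw bits*, with disjoint groups for different bits.

The verifier need not store $z$, because it can reread raw bits. It evaluates $f_R$ one clause at a time. It therefore stores only a bounded number of field elements and counters. Its configurations, including a step counter, form an acyclic graph of polynomial size.

After deterministic steps are merged, the graph has a source, an accepting terminal and a rejecting terminal. Every nonterminal vertex is of one of two kinds:

- A *choice vertex* has one outgoing arc for each $\psi$.
- A *read vertex* has two outgoing arcs, one for each value of a raw bit.

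Only raw bits of $\xi_1,\dots,\xi_{k-1}$ are read before the choice in round $k$.

**The program.** Introduce a variable $x_e\in[0,1]$ for each arc. For each raw bit, introduce a variable $x_i\in[0,1]$ and a Brownian motion $W_i$ with terminal sign $s_i$. Let $N\ge R$ be the total number of variables.

Put $t_k=1/2+k/(4R)$. Variable $j$ receives a deadline $d_j$, equal to $t_k$ for the raw bits of $\xi_k$, to $t_{k-1}$ for the choice arcs of round $k$, and to $t_R$ for read arcs.

If arc $e$ requires bit $i$ to equal one, let $\ell_e(x)=x_i$. If it requires zero, let $\ell_e(x)=1-x_i$. Write $\mathrm{in}$ and $\mathrm{out}$ for the sums of $x_e$ over the arcs entering and leaving a vertex, with $\mathrm{in}(\text{source})=1$. Define

$$
F(x,s)=\Lambda\sum_i s_ix_i+\mathrm{in}(\text{accept})
-\sum_{\mathsf v\text{ nonterminal}}\big(\mathrm{out}(\mathsf v)-\mathrm{in}(\mathsf v)\big)^+
-\sum_{e\text{ read}}\big(x_e-\ell_e(x)\big)^+,
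$$

together with

$$
\Lambda=100N^3,\qquad \Delta=\frac1{50\Lambda N},\qquad V_0=\frac\Lambda2\sum_i\varphi(d_i).
$$

For each variable, the Lipschitz constants of the terms of $F$ that contain it sum to at most $2\Lambda$.

The first term rewards the decision maker for guessing the signs $s_i$. Her best guesses generate the challenges, and she cannot predict their parities one round earlier.

**Lemma 1.** *If the formula is true, there is a binary $x$, with each $x_j$ measurable with respect to $\mathcal F_{d_j}$, such that $\mathbb EF(x,s)=V_0+1$. If it is false, every $[0,1]^N$-valued $x$, with each $x_j$ measurable with respect to $\mathcal F_{d_j+\Delta}$, satisfies $\mathbb EF(x,s)\le V_0+1/4$.*

### 4.2 Deadlines without a calendar

Consider two controls $u(t),u'(t)\in[0,M]$ that earn $s$ and $-s$ per unit. Using only the currently favorable one gives a total rate of $M$. Changing the total rate to $M+v(t)$ costs $|P(t)||v(t)|$.

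This cost rises over time in expectation. An extra quantity $Md+x$ is therefore best collected as early as possible. Because of the rate limit, the last $x$ units are collected near time $d$. The next lemma shows that many independent copies of this device charge a price for leaving $x$ undecided after time $d+\Delta$.

**Lemma 2.** *Let $d\in[1/2,3/4]$ and $0<\Delta\le1/8$. Let $P_1,\dots,P_m$ come from distinct Brownian motions. Let $v_1,\dots,v_m$ be progressively measurable with $|v_i|\le M$, and let $x\in[0,1]$ be $\mathcal F_1$-measurable. There is an $\mathcal F_{d+\Delta}$-measurable $\hat x\in[0,1]$ such that*

$$
\frac1m\sum_{i=1}^m\mathbb E\Big[\int_0^1|P_i||v_i|\,dt+\Big|\int_0^1v_i\,dt-Md-x\Big|\Big]
\ \ge\ M\!\int_0^d\!\varphi+\varphi(d)\,\mathbb Ex+\frac\Delta4\,\mathbb E|x-\hat x|-\frac4{\sqrt m}.
$$

This allows us to pass to a stationary problem. A *Brownian problem* has $n$ progressively measurable controls $u_q(t)\in[0,M]$, with totals $U_q=\int_0^1u_q\,dt$. Its value is

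$$
V=\sup_u\mathbb E\,\Psi(U,s),\qquad
\Psi(U,s)=c^\top U+\sum_{h\in S}w_hs_h\,a_h^\top U-\sum_{h\in H}w_h\,|a_h^\top U+b_h|.\tag{2}
$$

Each *sign term* $h\in S$ has its own Brownian motion, and we set $b_h=0$ for these terms. Put $L=2(|S|+|H|)$. We call the problem *admissible* if:

- $n\le L/2$, each $a_h\in\{0,\pm1\}^n$, and each control appears in at most four vectors $a_h$;
- $w_h>0$ and $|c_q|\le\sum_hw_h|a_{hq}|$;
- $M$ and the $b_h$ are integers;
- $M$, all $|b_h|$, $w_h$ and $|c_q|$, and a common denominator of the $w_h$ and $c_q$ are at most $L$.

**Lemma 3.** *From the formula one can compute, in polynomial time, an admissible Brownian problem with $L\ge20$ and a rational number $\vartheta_0$ with the following property. If the formula is true, then $V\ge\vartheta_0+1/2$. If it is false, then $V\le\vartheta_0$.*

### 4.3 Mapping to a DRC² problem

Let $T=L^{10\eta}$ and $Q=\sqrt T/L^{\kappa_1}$, for integers $\kappa_1$ and $\eta$ chosen below. One unit of Brownian control will correspond to $Q$ accepted requests.

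For every term $h\in S\cup H$, create two legs $h^+$ and $h^-$ with capacities

$$
C_h^+=\frac T{4L},\qquad C_h^-=\frac T{4L}+Qb_h.
$$

The products are as follows.

| Product | Legs | Probability | Fare multiplied by $5L$ |
|---|---|---|---|
| Through, one for each $h\in S\cup H$ | both $h^+$ and $h^-$ | $1/L$ | $2w_h$ |
| Local, two for each $h\in S$ | one uses $h^+$, the other $h^-$ | $1/(8L)$ each | $2w_h$ |
| Control, one for each $q$ | $h^+$ if $a_{hq}=1$; $h^-$ if $a_{hq}=-1$ | $MQ/T$ | $c_q+\sum_hw_h\lvert a_{hq}\rvert$ |

A through product fills the smaller of two residual capacities, which produces an absolute value. The difference between two local demands supplies the noise. The scarcity of control requests imposes the rate limit.

**Lemma 4.** *There are absolute integer constants $\kappa_1$ and $\eta_0$ such that, for every admissible problem and every integer $\eta\ge\eta_0$, this instance is simple and*

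$$
R_0+QV-\frac Q8\ \le\ 5L\,J^*\ \le\ 5L\,J^{\rm div}\ \le\ R_0+QV+\frac Q8,
$$

*where $R_0$ is a rational number computable in time polynomial in $T$.*

Lemmas 3 and 4 imply Theorem 1, as shown at the end of Appendix A.

## 5 Corollaries for Heuristics and Benchmarks

Fix constants $a$ and $\varepsilon>0$. The corollaries are proved in Appendix B. They also hold for the divisible problem, with $J^{\rm div}$ in place of $J^*$.

### 5.1 Heuristics

A policy has *polynomial size* if a Boolean circuit of size $(LT)^{O(1)}$ computes its decisions from the history and from random bits. The circuit may depend on the instance, and finding it may take unlimited time. This covers, for example, bid prices computed by a neural network of polynomial size and precision.

**Corollary 1.** *If a randomized polynomial-time policy has loss at most $L^aT^{1/2-\varepsilon}$ on every simple instance, then* BPP = PSPACE. *If every simple instance merely has a polynomial-size policy with this loss, then* MA = PSPACE.

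The conclusion extends to choice-based revenue management, by letting each customer consider one product. It extends to network pricing with observed customer classes, by giving class $\theta$ the deterministic valuation $r_\theta$ for its itinerary.

**Connection with earlier performance guarantees.** Square-root bounds go back to Gallego and van Ryzin [1997] and Talluri and van Ryzin [1998]. Jasin and Kumar [2012] obtain bounded loss under nondegeneracy. Bumpensanti and Wang [2020] show that CE can lose order $\sqrt T$ without it. They recover bounded loss with a different policy, as do Vera and Banerjee [2021] and Li and Zhang [2026]. The constants in such bounds depend on the instance, through quantities such as small arrival probabilities and the sensitivity of the fluid program. Polylogarithmic bounds for continuous rewards require distributional conditions [Jiang et al. 2022, Chen and Wang 2025]. Corollary 1 shows that these dependencies cannot all be replaced by a polynomial in the size of the network, unless BPP = PSPACE.

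### 5.2 Benchmarks

A *tractable family of bounds* assigns to each instance, and each parameter string $\lambda$ of polynomial length, a number $\mathcal U(\lambda)\ge J^*$. We require that $\mathcal U(\lambda)$ can be estimated within one in randomized polynomial time. Optimizing over $\lambda$ need not be tractable.

Examples are the fluid and hindsight linear programs, and information relaxations [Brown et al. 2010] with polynomially bounded penalties and tractable inner problems.

**Corollary 2.** *If $J^*$ can be estimated within $L^aT^{1/2-\varepsilon}$ on all simple instances in randomized polynomial time, then* BPP = PSPACE. *If a tractable family satisfies $\min_\lambda\mathcal U(\lambda)\le J^*+L^aT^{1/2-\varepsilon}$ on all simple instances, then* MA = PSPACE.

**Connection with earlier lower bounds.** Arlotto and Gurvich [2019] use rare types to separate online and hindsight values, and our control products follow that idea. Besbes et al. [2022] obtain hindsight gaps with exponents approaching $1/2$. Both results concern a single resource, where dynamic programming is tractable. Li and Zhang [2026] describe a construction of Zhang with hindsight regret exponential in the number of resources.

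Each of these results shows that one particular benchmark is loose. Wang and Wang [2022] avoid the looseness of the fluid bound in smooth pricing problems by comparing directly with $J^*$. Our results apply to that direct comparison.

### 5.3 Multistage stochastic linear programs

The divisible problem is a multistage stochastic linear program. Its variables $x_{t\theta}$ satisfy $0\le x_{t\theta}\le\mathbf 1\{\theta_t=\theta\}$ and the capacity constraints. The objective and the matrix are deterministic, and the right-hand sides are i.i.d. with polynomially many outcomes. By Theorem 1, approximating the value of such a program to inverse-polynomial relative accuracy is PSPACE-hard.

**Connection with earlier complexity results.** Condon et al. [1997] derive hardness of approximation for stochastic optimization from proof systems. The closest allocation result we know is that of Papadimitriou et al. [2021]. They prove PSPACE-hardness of approximating the optimal online matching policy within some constant factor, with unit capacities, indivisible decisions and non-identical arrivals.

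Dyer and Stougie [2006] prove PSPACE-hardness of multistage programs with decision-dependent probabilities. Hanasusanto et al. [2016] prove #P-hardness of two-stage linear programs at high accuracy.

Shamir [1992] already observed that a verifier needs only logarithmic memory if it can reread its coins. Soundness against linear relaxations of a prover is also familiar from no-signaling proofs [Ito et al. 2009]. Our contribution is to realize such a protocol with stationary arrivals, large capacities and a gap of nearly $\sqrt T$.

## 6 Concluding Remarks

Unless BPP = PSPACE, the CE heuristic has the best horizon exponent among efficient policies whose guarantees are uniform over instances and polynomial in the size of the network. A smaller exponent requires further structure, such as few resources or the regularity conditions of Balseiro et al. [2024]. Convexity and stationarity together do not suffice.

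The constant $\kappa$ is large, and we do not claim that practical networks resemble ours. The theorem also leaves room for constant-factor or subpolynomial improvements over CE. We do not know whether the barrier persists for two-leg itineraries or for bipartite matching with large capacities.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Suppose the formula is true. Set $x_i=\mathbf 1\{W_i(d_i)>0\}$ and use these values as the raw bits. In round $k$, let the prover name the restriction of $f_k$ to the active variable at the current point. This preserves the identity $\alpha=f_k(z)$, so the verifier accepts.

Let the arc variables indicate the resulting path. They meet their deadlines and incur no penalty. Since $\mathbb E[s_ix_i]=\varphi(d_i)/2$, we get $\mathbb EF=V_0+1$.

Now suppose the formula is false, and fix $x$ as in the statement.

**Step 1: A flow defines a prover.** Use $\gamma_i=\mathbf 1\{W_i(d_i+\Delta)>0\}$ as the raw bits. At a choice vertex $\mathsf v$, the prover uses private coins to select arc $e$ with probability $x_e/\mathrm{out}(\mathsf v)$. If $\mathrm{out}(\mathsf v)=0$, she selects a fixed arc. Her message in round $k$ depends only on $\mathcal F_{t_{k-1}+\Delta}$ and her coins.

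**Step 2: This prover is rarely accepted.** Put $t=t_{k-1}+\Delta$ and $g=1/(4R)$. Given $\mathcal F_t$, the raw bits of $\xi_k$ are independent. By Brownian scaling, each of them satisfies

$$
\mathbb E\,\big|\mathbb E[2\gamma_i-1\mid\mathcal F_t]\big|=\varphi\Big(\frac t{t+g}\Big)\le\varphi(1-g)\le1-\frac g2 .
$$

These conditional biases are independent across $i$, and biases multiply under parity. The expected total variation distance between the conditional law of $\xi_k$ and the uniform law is therefore at most $\omega e^{-Kg/2}\le1/(100R)$.

The initial claim is false. If $\alpha\ne f_{k-1}(z)$ and the check in round $k$ passes, then $\psi$ differs from the true restriction of $f_k$. The two agree at no more than three points. Acceptance requires the claim to become true in some round, so

$$
\mathbb P(\text{accept})\le\frac{3R}{|\mathbb F|}+\frac1{100}\le\frac18+\frac1{100}.
$$

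**Step 3: Comparing the flow with the prover.** Condition on $\mathcal F_1$. Let $\pi_e$ and $\pi_{\mathsf v}$ be the probabilities of visiting an arc and a vertex, and put $\delta_e=(x_e-\pi_e)^+$. Call a read arc *blocked* if it disagrees with $\gamma$.

At a nonterminal vertex $\mathsf v$, the sum of $\delta_e$ over unblocked outgoing arcs is at most

$$
(\mathrm{out}(\mathsf v)-\pi_{\mathsf v})^+\le(\mathrm{out}(\mathsf v)-\mathrm{in}(\mathsf v))^++\sum_{e\text{ into }\mathsf v}\delta_e .
$$

A blocked arc that reads bit $i$ has $\delta_e=x_e\le(x_e-\ell_e(x))^++|x_i-\gamma_i|$.

Sum these inequalities. The terms $\delta_e$ for arcs between nonterminal vertices cancel. The terms for arcs entering the accepting vertex add up to at least $\mathrm{in}(\text{accept})-\pi_{\rm accept}$. Hence

$$
F(x,s)\le\pi_{\rm accept}+\sum_i\big(\Lambda s_ix_i+N|x_i-\gamma_i|\big).
$$

**Step 4: Changing a raw bit does not pay.** Write $P_i=P_i(d_i+\Delta)$. Then

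$$
\mathbb E[s_ix_i]=\mathbb E[P_ix_i]=\tfrac12\varphi(d_i+\Delta)-\mathbb E\big[|P_i||x_i-\gamma_i|\big].
$$

By (1),

$$
\mathbb E\big[(N-\Lambda|P_i|)\,|x_i-\gamma_i|\big]\le N\,\mathbb P(|P_i|<N/\Lambda)\le N^2/\Lambda .
$$

Combining the steps gives

$$
\mathbb EF\le V_0+\frac{\Lambda N\Delta}2+\frac{N^3}\Lambda+\frac18+\frac1{100}<V_0+\frac14.\qquad\square
$$

### A.2 Proof of Lemma 2

**Step 1: Decomposing the cost by levels.** Put $d'=d+\Delta$ and $Y_i(t)=\int_0^tv_i$. Extend $Y_i$ linearly on $[1,2]$ so that $Y_i(2)=Md+x$. On that interval, keep $P_i$ and the filtration constant. In particular, $|P_i|=1$ there.

By the area formula for Lipschitz functions, the $i$th cost in the lemma equals

$$
\int_0^2|P_i(t)||Y_i'(t)|\,dt=\int_{\mathbb R}D_i(z)\,dz,
\qquad D_i(z)=\sum_{t:\,Y_i(t)=z}|P_i(t)|.
$$

A level $z\in(0,Md)$ is certainly reached, and not before time $z/M$. Optional sampling for the submartingale $|P_i|$ gives $\mathbb ED_i(z)\ge\varphi(z/M)$. These levels contribute at least $M\int_0^d\varphi$.

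**Step 2: A pathwise bound for the next unit.** Fix $h\in(0,1)$. Put $z=Md+h$ and $\chi=\mathbf 1\{x>h\}$, and suppress the index $i$.

Let $\tau$ be the first visit to $z$, and $\tau'$ the first visit at or after $d'$, both capped at $2$. The rate limit gives $\tau>d$. Put $I=\mathbf 1\{Y(d')>z\}$ and $\sigma=\operatorname{sign}P(d)$. With $y^-=\max(-y,0)$, we claim that

$$
D(z)\ \ge\ \chi\,\sigma P(\tau)+|\chi-I|\,\big(\sigma P(\tau')\big)^-.\tag{3}
$$

If $\chi=1$, then $\tau$ is an actual visit. If $\chi\ne I$, then $\tau'$ is an actual visit. This proves (3) except when $\chi=1$, $I=0$ and $\tau=\tau'$. In that case, (3) follows from $|P|=\sigma P+2(\sigma P)^-$.

Let $\zeta=(\sigma P(d'))^-$ and $E=\mathbf 1\{\zeta>0\}$. Then

$$
(\sigma P(\tau'))^-\ge\zeta-E\sigma\big(P(\tau')-P(d')\big).
$$

Since $|\chi-I|=\chi(1-I)+(1-\chi)I$, we obtain

$$
D_i(z)\ge\chi|P_i(d)|+|\chi-I_i|\,\zeta_i+\chi X_i+(1-\chi)X_i',\tag{4}
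$$

where

$$
X=\sigma\big(P(\tau)-P(d)\big)-(1-I)E\sigma\big(P(\tau')-P(d')\big),\qquad
X'=-IE\sigma\big(P(\tau')-P(d')\big).
$$

**Step 3: Averaging over copies.** Both $X_i$ and $X_i'$ are stochastic integrals against $P_i$, with predictable integrands in $\{0,\pm1\}$. The integrands may depend on all the Brownian motions. However, the $P_i$ have zero cross-variation and $\mathbb E\langle P_i\rangle_1=1$. The averages of the $X_i$ and of the $X_i'$ therefore have $L^2$ norms at most $m^{-1/2}$.

The variables $|P_i(d)|$ are independent, lie in $[0,1]$, and have mean $\varphi(d)$. The variables $\zeta_i$ are also independent and lie in $[0,1]$. Taking expectations in $|P(d')|=\sigma P(d')+2\zeta$ gives

$$
\mathbb E\zeta_i=\tfrac12\big(\varphi(d')-\varphi(d)\big)\ge\Delta/4 .
$$

Each of these two averages is within $m^{-1/2}$ of its mean in $L^2$.

Let $\beta_h=\mathbb P(x>h\mid\mathcal F_{d'})$, defined through a regular conditional law, and put $\mu_h=\min(\beta_h,1-\beta_h)$. Since $I_i$ and $\zeta_i$ are $\mathcal F_{d'}$-measurable,

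$$
\mathbb E\big[|\chi-I_i|\,\zeta_i\big]\ge\mathbb E[\mu_h\zeta_i].
$$

Neither $\chi$ nor $\mu_h$ depends on $i$. Averaging (4) therefore yields

$$
\frac1m\sum_i\mathbb ED_i(Md+h)\ge\varphi(d)\,\mathbb P(x>h)+\frac\Delta4\,\mathbb E\mu_h-\frac4{\sqrt m}.\tag{5}
$$

Finally, set $\hat x=\int_0^1\mathbf 1\{\beta_h>1/2\}\,dh$. Since $x=\int_0^1\mathbf 1\{x>h\}\,dh$, we have $\mathbb E|x-\hat x|\le\int_0^1\mathbb E\mu_h\,dh$. Integrate (5) over $h$ and add the contribution from Step 1. $\square$

### A.3 Proof of Lemma 3

**Step 1: Construction.** Set

$$
A=8\Lambda/\Delta,\qquad m=(400AN)^2,\qquad M=400RAN.
$$

For each variable $j$ of $F$ and each $i\le m$, introduce two controls $u_{ji},u'_{ji}\in[0,M]$ and a new Brownian motion with sign $s_{ji}$. Define the *copy*

$$
x_{ji}=U_{ji}+U'_{ji}-M(1+d_j).
$$

Let $\tilde F$ be $F$ with the occurrences of $x_j$ replaced by distinct copies. Choose a multiple $g_j$ of $1/(400N)$ that is within $1/(400N)$ of $A\varphi(d_j)$. Note that $0\le g_j\le A$. The payoff is

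$$
\tilde\Psi=\tilde F+\sum_j\Big[\frac Am\sum_is_{ji}(U_{ji}-U'_{ji})+g_jx_{j1}-3A\,\Pi_j\Big],
$$

where

$$
\Pi_j=2\sum_{i<m}|x_{ji}-x_{j,i+1}|+|x_{j1}|+|1-x_{jm}|-1 .
$$

Use $y^+=(y+|y|)/2$, and discard constant multiples of signs, which have mean zero. Then $\tilde\Psi$ takes the form (2) plus a known constant.

Each control occurs in one new sign term, in two absolute values of $\Pi_j$, and in at most one term of $\tilde F$. Its linear coefficient has magnitude at most $2A$, while the absolute values from $\Pi_j$ have weights at least $3A$. The offsets are integers because $4R$ divides $M$, and they have magnitude at most $2MN+1$. Finally, $n=2mN$ and $L\ge4mN$. The problem is therefore admissible and of polynomial size.

Put $v_{ji}=u_{ji}+u'_{ji}-M$. Then $x_{ji}=\int_0^1v_{ji}-Md_j$ and $|u_{ji}-u'_{ji}|\le M-|v_{ji}|$. Hence

$$
\mathbb E\big[s_{ji}(U_{ji}-U'_{ji})\big]=\mathbb E\int_0^1P_{ji}\,(u_{ji}-u'_{ji})\,dt
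\le M\int_0^1\varphi-\mathbb E\int_0^1|P_{ji}||v_{ji}|\,dt.\tag{6}
$$

For any given $v_{ji}$, equality is attained by favoring the control indicated by the sign of $P_{ji}$. Define

$$
V_1=V_0+AM\sum_j\int_{d_j}^1\varphi .
$$

**Step 2: True formulas.** Take the binary $x$ from Lemma 1. Let $v_{ji}=M$ until time $d_j+x_j/M$ and zero afterward, with equality in (6). These controls are progressively measurable. Every copy equals $x_j$, and $\Pi_j=0$.

At each time $t$, the average of the $|P_{ji}(t)|$ over $i$ is within $m^{-1/2}$ of $\varphi(t)$ in $L^2$. Thus

$$
\frac1m\sum_i\mathbb E\int_0^1|P_{ji}||v_{ji}|\,dt\le M\int_0^{d_j}\varphi+\varphi(d_j)\,\mathbb Ex_j+\frac1M+\frac1{\sqrt m}.
$$

It follows that $\mathbb E\tilde\Psi\ge V_1+1-3/400$.

**Step 3: False formulas.** Fix any controls. Let $x_j$ be the projection of $x_{j1}$ onto $[0,1]$, and put $e_j=\max_i|x_{ji}-x_j|$. The triangle inequality gives

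$$
\Pi_j\ge\sum_{i<m}|x_{ji}-x_{j,i+1}|+2\operatorname{dist}(x_{j1},[0,1])\ge e_j .
$$

We also have $\tilde F\le F(x,s)+2\Lambda\sum_je_j$ and $g_jx_{j1}\le g_jx_j+Ae_j$.

Apply (6) and Lemma 2 for each $j$. The total coefficient of $\mathbb Ee_j$ is at most $2\Lambda+A+A-3A\le0$. Since $A\Delta/4=2\Lambda$, we obtain

$$
\mathbb E\tilde\Psi\le V_1-V_0+\mathbb E\Big[F(x,s)-2\Lambda\sum_j|x_j-\hat x_j|\Big]+\frac5{400}.
$$

The bracket is at most $F(\hat x,s)$, and each $\hat x_j$ is $\mathcal F_{d_j+\Delta}$-measurable. Lemma 1 gives $\mathbb E\tilde\Psi\le V_1+0.27$.

A rational number in $[V_1+0.3,\,V_1+0.4]$ can be computed in polynomial time. Subtracting the known constant from Step 1 gives $\vartheta_0$. $\square$

### A.4 Proof of Lemma 4

We multiply all fares by $5L$. We write $f\lesssim g$ if $f\le L^{O(1)}g$, with an absolute exponent that does not depend on $\kappa_1$ or $\eta$. We will choose $\kappa_1$ first, and then take $\eta$ sufficiently large.

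Admissibility gives at most $2L$ products, at most four legs per product, and multiplied fares in $[0,5L]$. For large $\eta$, the capacities are integers in the required range, the probabilities sum to less than one, and all denominators are at most $T$. Thus the instance is simple.

**Step 1: A pathwise bound.** Let $X_q$ be the accepted amount of control product $q$. Let $N_h^\pm$ count the local requests for leg $h^\pm$, with $N_h^\pm=0$ for $h\in H$. Put $Z_h=N_h^--N_h^+$.

Through sales for term $h$ cannot exceed the smaller of the two capacities left by the other products. Local and through fares are equal, so the resulting bound on revenue is nondecreasing in local sales. We may therefore replace local sales by $N_h^\pm$. Using $2\min(y,y')=y+y'-|y-y'|$, we find that every policy, divisible or not, earns at most $\tilde R+G(X,Z)$, where

$$
\tilde R=\sum_hw_h\big(C_h^++C_h^-+N_h^++N_h^--|Z_h|\big),
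$$

$$
G(X,Z)=c^\top X+\sum_hw_h\big(|Z_h|-|Z_h-a_h^\top X-Qb_h|\big).
$$

If all local requests are accepted, the revenue falls short of this bound by exactly $\sum_h2w_h$ times the smaller final residual capacity of $h^+$ and $h^-$. The number $R_0=\mathbb E\tilde R$ does not depend on the policy and can be computed exactly from trinomial probabilities.

**Step 2: A coupling by blocks.** Divide the horizon into $B=T^{1/5}$ blocks of length $\ell=T^{4/5}$. Divide $[0,1]$ into $B$ equal intervals.

Within a block, condition on the number $k_h$ of local requests for each $h\in S$. The increments of the $Z_h$ are then independent sums of $k_h$ fair signs. We use the mean central limit theorem [Esseen 1958]: a sum of $k$ independent fair signs can be coupled with $\sqrt k\,\Gamma$, where $\Gamma$ is standard normal, so that their expected distance is bounded by an absolute constant.

Apply this coupling independently for each $h$. The resulting $\Gamma_h$ are independent standard normals. Moreover, $\mathbb E|\sqrt{k_h}-\sqrt{\mathbb Ek_h}|\le1$, because $k_h$ is binomial. Take $\Gamma_h/\sqrt B$ as the increment of $W_h$ on the corresponding interval, and fill in an independent Brownian bridge.

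Doing this independently across blocks gives

$$
\mathbb E|Z_h-\sigma W_h(1)|=O(B),\qquad \sigma=\sqrt{T/(4L)},\quad h\in S.
$$

The pairs consisting of a block of arrivals and its Brownian increments are independent across blocks. An observer of either process can therefore sample the other at the end of each block, using private randomness.

The function $G$ has Lipschitz constant $\lesssim1$. For $U\in[0,M]^n$, we have $G(QU,\sigma W(1))=Q\Psi(U,s)$ unless $|\sigma W_h(1)|\le QnM$ for some $h\in S$. (The coordinates $h\in H$ of the second argument are zero.) The exceptional event has probability $\lesssim Q/\sqrt T$, and both sides always have magnitude $\lesssim Q$. Thus any random $X$ and any random $U\in[0,M]^n$ satisfy

$$
\big|\mathbb EG(X,Z)-Q\,\mathbb E\Psi(U,s)\big|\lesssim\mathbb E\|X-QU\|_1+B+Q^2/\sqrt T.\tag{7}
$$

**Step 3: From a policy to a Brownian control.** Simulate a divisible policy through the coupling. If it accepts an amount $X_{qb}$ of product $q$ in block $b<B$, use the rate $u_q=\min(M,BX_{qb}/Q)$ on interval $b+1$. Use rate zero on the first interval. This control is progressively measurable.

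The number of requests for $q$ in a block has mean $MQ/B$ and variance at most $MQ/B$. Accounting for the truncation at $M$ and for the last block gives

$$
\mathbb E\|X-QU\|_1\lesssim\sqrt{QB}+Q/B\lesssim T^{0.35}.
$$

By Step 1 and (7),

$$
5L\,J^{\rm div}-R_0-QV\lesssim T^{0.35}+Q^2/\sqrt T.\tag{8}
$$

**Step 4: From a Brownian control to a policy.** Simulate any control $u$ through the coupling. In block $b+1\le B-1$, plan to accept requests for $q$ up to the quota $\lfloor Q\int_{\text{interval }b}u_q\rfloor$. Accept no control requests in the first or last block. The resulting planned totals $X$ satisfy $X_q\le MQ$ and

$$
\mathbb E\|X-QU\|_1\lesssim\sqrt{QB}+Q/B+B\lesssim T^{0.35}.
$$

Plan to accept every local request. Put $\lambda_h=1/(8L)$ for $h\in S$, and $\lambda_h=0$ otherwise. Handle through requests for $h$ as follows.

- Before the last block, accept the first $T/(4L)-\lambda_hT-\ell/(2L)$ of them.
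- At the start of the last block, let $c_h^{\min}$ be the smaller residual capacity of $h^+$ and $h^-$. Accept up to $\lfloor c_h^{\min}-\lambda_h\ell-T^{0.41}\rfloor$ more.

Any request that does not fit is rejected.

Consider the event that every product's request count is within $T^{0.51}$ of its mean before the last block, and within $T^{0.41}$ of its mean in the last block. By Hoeffding's inequality, its complement has probability at most $8L\exp(-2T^{0.02})$.

On this event, for large $\eta$, the first through quota is filled. Each leg of term $h$ then enters the last block with residual capacity within $2T^{0.51}$ of $\lambda_h\ell+\ell/(2L)$. The second quota lies in $[0,3\ell/(4L)]$, so it is also filled. All planned requests fit, and the smaller final residual capacity of each pair is at most $2T^{0.41}+1$.

Off the event, revenue is nonnegative and $\tilde R+G(X,Z)\lesssim T$. The policy's expected revenue therefore falls short of $R_0+\mathbb EG(X,Z)$ by $\lesssim T^{0.41}$. Applying (7) and taking the supremum over $u$ gives

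$$
R_0+QV-5L\,J^*\lesssim T^{0.41}+Q^2/\sqrt T.\tag{9}
$$

**Step 5: Choice of constants.** Since $Q^2/\sqrt T=QL^{-\kappa_1}$, we can choose $\kappa_1$ so that this term contributes at most $Q/16$ to each of (8) and (9). We then choose $\eta_0$ so that the other term also contributes at most $Q/16$, and so that the earlier requirements on $\eta$ hold. $\square$

### A.5 Putting everything together

Given a formula, apply Lemmas 3 and 4, and set

$$
\vartheta=\frac{R_0+Q(\vartheta_0+1/8)}{5L}.
$$

If the formula is false, then $J^{\rm div}\le\vartheta$. If it is true, then

$$
J^*\ge\vartheta+\frac Q{20L}\ge\vartheta+\frac{\sqrt T}{L^{\kappa_1+2}}.
$$

For fixed $\eta$, both $L$ and $T$ are polynomial in the length of the formula, and so is the time needed to construct the instance. This proves Theorem 1 with $\kappa=\kappa_1+2$. $\square$

## B Additional Proofs

### B.1 Proof of Proposition 1

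The expected sales of any divisible policy, divided by $T$, are feasible for the fluid program. This gives $J^{\rm div}\le T\bar J(C/T)$.

Capacities are integers, and the fluid solution does not use an empty leg. Hence CE never proposes an infeasible sale, and $J^{\rm CE}=\sum_t\mathbb E\bar J(\rho_t)$.

Let $Y_t$ be its consumption in period $t$, and let $\bar Y_t\le\rho_t$ be the conditional mean of $Y_t$. Since $\rho_{t+1}=\rho_t+(\rho_t-Y_t)/(T-t)$,

$$
\rho_t\ge\rho_1+D_t,\qquad D_t=\sum_{k<t}\frac{\bar Y_k-Y_k}{T-k}.
$$

Let $\pi_l$ be the probability that a request uses leg $l$, so that $\sum_l\pi_l\le4$. Orthogonality of martingale increments gives $\mathbb ED_{t,l}^2\le2\pi_l/(T-t+1)$. By Cauchy–Schwarz, $\mathbb E\|D_t\|_1\le\sqrt{8L/(T-t+1)}$.

The function $\bar J$ is nondecreasing, and removing $\delta$ from one capacity lowers it by at most $\delta$. Therefore

$$
T\bar J(\rho_1)-J^{\rm CE}\le\sum_{t=1}^T\sqrt{\frac{8L}{T-t+1}}\le6\sqrt{LT}.\qquad\square
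$$

### B.2 Proof of Corollaries 1 and 2

Put $g=\sqrt T/L^\kappa$. Fix $\eta\ge\eta_0$ so large that $g\ge8$ and $L^aT^{1/2-\varepsilon}\le g/4$ whenever $T=L^{10\eta}$ and $L\ge2$. Apply the reduction of Theorem 1.

**Policies.** If the formula is true, a policy with the stated loss earns at least $\vartheta+3g/4$. If it is false, every feasible policy earns at most $\vartheta$. Rewards lie in $[0,T]$, so $O(T^2)$ simulations distinguish the two cases with probability at least $2/3$.

A polynomial-time policy therefore places PSPACE in BPP. A polynomial-size policy can instead be supplied as a certificate. The checker simulates it, replacing infeasible decisions by rejection. This places PSPACE in MA.

**Benchmarks.** An estimate of $J^*$ within $g/4$ decides the formula, which proves the first assertion of Corollary 2.

For the second, a false formula has a parameter $\lambda$ with $\mathcal U(\lambda)\le\vartheta+g/4$. A true formula has $\mathcal U(\lambda)\ge\vartheta+g$ for every $\lambda$. Thus $\lambda$ is an efficiently checkable certificate of falsity. Since PSPACE is closed under complement, PSPACE is contained in MA. $\square$
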